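# A Dimension Law for Probability-Based Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an event's probability from $n$ sampled outcomes that come with their exact probabilities. For every log-linear model of dimension $d\ge2$ with known features on a finite outcome set, we give an unbiased estimator with variance at most $\min(n,d+1)/(4n^2)$, however many outcomes there are. Our main result is a converse for each individual model. For the hardest event, no estimator improves on this worst-case error by more than an absolute factor if $n\le d/2$, if $n$ is sufficiently large, or if the model is a finite-horizon Markov chain with free transition probabilities. For integer features this holds for all $n$, up to a factor polylogarithmic in their diameter.

Hidden states change the law. When $d$ is at least of order $\log n$, the worst-case rate for $d$ parameters becomes $\min(1/n,d^2/n^2)$ up to logarithms. In a chain with two hidden states, unbiased estimators gain only a constant factor until $n$ is exponential in the horizon.

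## 1 Problem statement

Let $p$ be an unknown distribution on a finite set $\Omega$, and let $A\subseteq\Omega$ be a known event with probability $\pi=p(A)$. A sampler returns iid outcomes $\omega_1,\dots,\omega_n$ together with the numbers $x_i=p(\omega_i)$.

Heitzig [1] asked for the best estimator of $\pi$ from such data. He constructed one whose variance decays exponentially for fixed $p$, and left open how large $n$ must be before this pays off. In simulations, $\Omega$ is so large that outcomes hardly ever repeat, but the form of $p$ is usually known.

*Given that form, how many runs does it take until the $x_i$ help, and how much do they help from then on?*

For a model $\mathcal P$, we measure this by the minimax mean squared error of its hardest event,
$$R_n=\max_{A\subseteq\Omega}\ \inf_{\hat\pi}\ \sup_{p\in\mathcal P}\ \mathbb E\,(\hat\pi-p(A))^2 .$$
The estimator may be any Borel function of the data and may depend on $A$ and $\mathcal P$. We count runs of the sampler and do not charge for computation. The letters $c,C$ denote positive absolute constants whose values may change.

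### Use case: simulators with unknown factors

Suppose the probability of a run is a known weight $h(\omega)>0$ times a product of unknown positive factors, the $j$th occurring $\varphi_j(\omega)$ times. Then $p$ belongs to the *log-linear model*
$$p_\theta(\omega)=h(\omega)\,e^{\theta\cdot\varphi(\omega)}/Z(\theta),\qquad\theta\in\mathbb R^N,$$
where $Z$ normalizes. We allow arbitrary known features $\varphi:\Omega\to\mathbb R^N$, which also covers Ising models and other Gibbs distributions. The *dimension* $d$ of the model is that of the affine hull of $\varphi(\Omega)$.

#### Application: Markov chains

Let $\Omega$ be the set of source-to-sink paths in a finite acyclic graph, each edge of which lies on such a path. The nodes might be pairs of a state and a time. The *Markov chain model* consists of all choices of positive transition probabilities, and the sampler reveals only their product along the path.

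This is the log-linear model with $h=1$ and edge indicators as features. Indeed, if $Z_v$ is the total weight of the paths from $v$ to the sink, the edge $e=(v,v')$ gets probability $e^{\theta_e}Z_{v'}/Z_v$. Here $d$ is the number of free transition probabilities.

**Toy example.** In the infection chain of [1], $p(\omega)$ depends log-linearly on three features: whether the disease was introduced, and the numbers of successful and failed transmissions. So $d\le3$, and the following theorem gives variance at most $1/n^2$ for every chain length and horizon.

### The dimension law

**Theorem 1.** *Consider any log-linear model of dimension $d\ge2$ on a finite set.*

**(a)** *Every event has an unbiased estimator whose variance is at most $\min(n,d+1)/(4n^2)$ throughout the model.*

**(b)** *We have $R_n\ge c\,\min(n,d)/n^2$ in each of the following cases:*

1. *$n\le d/2$;*
2. *the model is a Markov chain model and $n$ is arbitrary;*
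3. *$n\ge n_0$, where $n_0$ depends on the model.*

**(c)** *If the features are integer vectors and $\varphi(\Omega)$ has Euclidean diameter $L$, then for all $n$,*
$$R_n\ge c\,(\log 2L)^{-56}\,\min(n,d)/n^2 .$$

So in every such model it takes $\Theta(d)$ runs to push the worst-case error below $1/n$ by a sufficiently large constant factor. Exponential decay is never uniform over the model. I do not know whether (b) holds for all models at intermediate $n$.

## 2 Benchmark: relative frequency and earlier work

The relative frequency $\hat\pi_0$ has variance $v_0=\pi(1-\pi)/n\le1/(4n)$. The exponentially converging estimator of [1] is of Horvitz–Thompson type [2]. It gives each distinct observed outcome the weight $p(\omega)/(1-(1-p(\omega))^n)$. This is about $1/n$ when $np(\omega)\ll1$, so the gain relies on repeated outcomes. The same applies to the classical conditioning on distinct sampled units [3, 4].

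The sampling model was studied for property estimation by Onak and Sun [5]. Zhao and Zhu [6] showed that it allows an *unstructured* distribution to be learned with total variation error of order $|\Omega|/n$. Jourdan and Flammarion [7] obtain parameter errors of order $1/n$ from thresholded likelihoods in certain continuous families, optimal up to logarithmic and dimension-dependent factors.

Our upper bound is simple. It combines the ordered estimator of Des Raj [8] with the hull principle of Baldin and Reiß [9] and Last and Molchanov [10].

The main work is the lower bound. For ordinary samples, such bounds have been obtained from explicit finite packings of particular models, as in [11]. Here the model is arbitrary, and a single exact probability may identify a member of a finite packing. We use volumes instead, borrowing the covariance-determinant argument of Klartag [12] and the centered sections of Caffarelli [13].

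## 3 Idea 1: sum over the affine hull of the sample

Let $F_k$ be the set of outcomes whose features lie in the affine hull of $\varphi(\omega_1),\dots,\varphi(\omega_k)$, and put $F_0=\emptyset$. Since $\log(p/h)$ is affine in $\varphi$, the first $k$ runs determine $p$ on all of $F_k$.

For a reference point $\xi_k\in[0,1]$ depending on the first $k-1$ runs, put
$$Y_k=\xi_k+\sum_{\omega\in F_{k-1}}p(\omega)\,(1_A(\omega)-\xi_k)+(1_A(\omega_k)-\xi_k)\,1\{\omega_k\notin F_{k-1}\}.$$
Given the earlier runs, $Y_k$ has mean $\pi$. Hence the $Y_k$ are uncorrelated and their average is unbiased.

**Variance.** With $\xi_k=1/2$ we have $\operatorname{Var}Y_k\le\frac14\,\mathbb P(\omega_k\notin F_{k-1})$. Whenever $\omega_k\notin F_{k-1}$, the affine hull gains a dimension, which happens at most $\min(n,d+1)$ times. So $\hat\pi_{\rm hull}=\frac1n\sum_kY_k$ satisfies
$$\operatorname{Var}\hat\pi_{\rm hull}\le\frac{\min(n,d+1)}{4n^2}.$$
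This proves Theorem 1(a).

*Can one have this rate without ever losing against the benchmark?* Consider $\hat\pi_{\rm RB}=\mathbb E[\hat\pi_0\mid F_n]$. It is the average of $\hat\pi_0$ over all sequences with the observed hull, weighted by $\prod_ip(\omega_i)$. It therefore needs only the ratios of $p$ on $F_n$.

**Proposition 2.** *The estimator $\hat\pi_{\rm RB}$ is unbiased, lies in $[0,1]$, and has variance at most*
$$\min\Big\{v_0,\ \frac{d+1}{n^2},\ \sum_\omega p(\omega)(1-p(\omega))^{n-1}\Big\}.$$

*Proof.* Take $\xi_1=0$ and $\xi_k=p(A\mid F_{k-1})$ for $k\ge2$. Then $Y_k$ equals $\xi_k$ if $\omega_k\in F_{k-1}$ and $1_A(\omega_k)$ otherwise, and $\operatorname{Var}Y_k\le\mathbb P(\omega_k\notin F_{k-1})$.

Let $F$ be a possible value of $F_n$. Given $F_n\subseteq F$, the draws are iid from $p(\cdot\mid F)$, so $Y_k$ and $\hat\pi_0$ both have conditional mean $p(A\mid F)$. Thus $\mathbb E[(Y_k-\hat\pi_0)1\{F_n\subseteq F\}]=0$. Induction over $F$ gives $\mathbb E[Y_k\mid F_n]=\hat\pi_{\rm RB}$ for every $k$. Conditioning cannot increase variance, and the three bounds follow from $\hat\pi_0$, $\frac1n\sum_kY_k$ and $Y_n$, respectively. ∎

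## 4 Idea 2: find a hard region inside every model

We first treat an auxiliary experiment with unnormalized weights. Let $X$ be a finite set with weights $h>0$ and vectors $a(\omega)$ spanning $\mathbb R^D$, where $D\ge2$. Assume that some $\nu$ satisfies $\nu\cdot a(\omega)>0$ for all $\omega\in X$. Suppressing $\omega$ in sums over $X$, put
$$\lambda_\theta=h\,e^{\theta\cdot a},\qquad\Lambda(\theta)=\sum\lambda_\theta,\qquad H(\theta)=\nabla^2\Lambda(\theta)=\sum\lambda_\theta\,aa^\top,$$
$$\Delta(t)=\sup_{\Lambda(\theta)\le t}\det H(\theta)^{1/D},\qquad K(t)=1+\log\frac{\Delta(2t)}{\Delta(t)}.$$
For $t>0$, the function $\Delta$ is positive, finite and nondecreasing.

In the auxiliary experiment we observe $\Lambda(\theta)$ and $k=\lfloor(D-1)/2\rfloor$ iid draws from $q_\theta=\lambda_\theta/\Lambda(\theta)$, each with its weight $\lambda_\theta(\omega_i)$.

**Proposition 3.** *For every $t>0$ there is an event $A\subseteq X$ such that every estimator $\hat\lambda_A$ in this experiment satisfies*
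$$\sup_{\Lambda(\theta)\le2t}\mathbb E\,(\hat\lambda_A-\lambda_\theta(A))^2\ge c\,K(t)^{-56}\,t^2/D .$$

The proof occupies Sections 4.1–4.3. Dividing $h$ by $t$, we may assume $t=1$, and we write $K=K(1)$.

Let $\kappa_D$ be the volume of the unit ball in $\mathbb R^D$. We use three known facts.

- **Bourgain–Milman [14].** A convex body $S\subset\mathbb R^D$ with $0$ in its interior and its polar $S^\circ$ satisfy $\operatorname{vol}S\cdot\operatorname{vol}S^\circ\ge c^D\kappa_D^2$.
- **Milman–Pajor [15].** A convex body $Q\subset\mathbb R^j$ with centroid $0$ satisfies $\operatorname{vol}(Q\cap-Q)\ge2^{-j}\operatorname{vol}Q$.
- **Fradelizi [16].** An integrable log-concave function on $\mathbb R^D$ with barycenter $0$ is bounded by $e^D$ times its value at $0$.

### 4.1 A large symmetric set of parameters

**Choice of the center.** Put $r=1/\lceil K\rceil$. Since $\Delta(2)/\Delta(1)\le e^{1/r}$, some $s\in\{1,1+r,\dots,2-r\}$ satisfies $\Delta(s+r)\le e\Delta(s)$.

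Choose $\theta_0$ with $\Lambda(\theta_0)\le s$ and $\det H(\theta_0)^{1/D}\ge\Delta(s)/2$. Moving in direction $\nu$ increases every weight, so we may assume $\Lambda(\theta_0)=s$. Change to affine coordinates $u$ in which $\theta_0$ is the origin and $H(0)=I$, transforming $h$ and $a$ accordingly. Then
$$\det H(u)\le(2e)^D\quad\text{whenever }\Lambda(u)\le s+r .$$
By Cauchy–Schwarz, $\nabla\Lambda\nabla\Lambda^\top\preceq\Lambda H$, so $\nabla^2(\Lambda^2)\preceq4\Lambda H$. Consequently
$$\det\nabla^2(\Lambda^2)(u)\le(16e)^D\quad\text{whenever }\Lambda(u)\le s+r.\tag{1}$$

**A centered section.** Let $\eta=r^2/11$. For $b\in\mathbb R^D$ define
$$f_b(u)=\eta+s^2+b\cdot u-\Lambda(u)^2,\qquad S_b=\{f_b\ge0\},\qquad I(b)=\int(f_b)_+^{D+1}\,du .$$
Each $f_b$ is strictly concave with $f_b(0)=\eta$, so $f_b\ge\eta/2$ on $S_b/2$. Hence $I(b)$ is finite exactly when $S_b$ is bounded.

The set of such $b$ is open, because a concave function with a bounded nonempty superlevel set decreases at least linearly at infinity. It contains $\nabla(\Lambda^2)(0)$. Moreover, $I$ is lower semicontinuous by Fatou's lemma and tends to infinity with $|b|$. So $I$ has a minimizer. Write $f$ and $S$ for the corresponding function and set. Differentiating in $b$ gives
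$$\int u\,f_+(u)^D\,du=0.\tag{2}$$

Fradelizi's inequality for $f_+^D$ now yields $\max f\le e\eta$. Let $\bar u$ be the maximizer of $f$, so that $b=2\Lambda(\bar u)\nabla\Lambda(\bar u)$. Convexity of $\Lambda$ gives, for $u\in S$,
$$e\eta\ge f(\bar u)-f(u)\ge(\Lambda(u)-\Lambda(\bar u))^2 .$$
Applying this to both $u$ and $0$, we get $\Lambda\le s+2\sqrt{e\eta}\le s+r$ on $S$. In particular, (1) holds on $S$.

**Its volume.** Let $y$ lie in the interior of $\eta S^\circ$. The function $f(u)+y\cdot u$ equals $\eta$ at $0$ and is smaller on $\partial S$, so it has an interior maximum. Thus $-\nabla f(S)$ contains the interior of $\eta S^\circ$, and (1) gives
$$\eta^D\operatorname{vol}S^\circ\le\int_S|\det\nabla^2f|\le(16e)^D\operatorname{vol}S .$$
By Bourgain–Milman, $\operatorname{vol}S\ge(cr)^D\kappa_D$.

To symmetrize, consider the convex body $Q=\{(u,z)\in\mathbb R^{2D}:|z|\le f(u)\}$, which has centroid $0$ by (2). We have $\min(f(u),f(-u))\le\eta$ everywhere and $f\ge\eta/2$ on $S/2$. So Milman–Pajor gives
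$$\kappa_D\eta^D\operatorname{vol}(S\cap-S)\ge\operatorname{vol}(Q\cap-Q)\ge4^{-D}\operatorname{vol}Q\ge16^{-D}\kappa_D\eta^D\operatorname{vol}S .$$
The symmetric convex body $U=\frac12(S\cap-S)$ therefore satisfies
$$\operatorname{vol}U\ge(c/K)^D\kappa_D,\qquad\Lambda\le2\ \text{ on }2U.\tag{3}$$

**Moment bounds.** For $w\in2U$,
$$2\ge\sum\lambda_0\cosh(w\cdot a)\ge1+\tfrac12|w|^2+\tfrac1{24}\sum\lambda_0(w\cdot a)^4 .$$
So $U$ lies in the unit ball and $\sum\lambda_0(w\cdot a)^4\le24$. For $u\in U$, Cauchy–Schwarz gives $\Lambda(u)\ge\Lambda(0)^2/\Lambda(-u)\ge1/2$, and hence
$$\sum\frac{q_u^2}{q_0}=\frac{\Lambda(0)\Lambda(2u)}{\Lambda(u)^2}\le16.\tag{4}$$

### 4.2 Event weights determine the parameter

Define $\Psi(u)=\sum\lambda_u\,a/|a|$. Let $u,u'\in U$, and put $w=u-u'\in2U$ and $z=(u+u')/2\in U$. We claim
$$|\Psi(u)-\Psi(u')|\ge\frac{|w|^7}{240\sqrt D},\tag{5}$$
$$\Lambda(u)+\Lambda(u')-2\Lambda(z)\ge\frac{|w|^6}{192}.\tag{6}$$

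For (5), the identity $\lambda_u-\lambda_{u'}=2\lambda_z\sinh(w\cdot a/2)$ shows
$$w\cdot(\Psi(u)-\Psi(u'))\ge J:=\sum\lambda_z\frac{(w\cdot a)^2}{|a|}.$$
Hölder's inequality with exponents $4,8,4,8/3$ gives
$$|w|^2=\sum\lambda_0(w\cdot a)^2\le J^{1/4}\Big(\sum\lambda_0|a|^2\Big)^{1/8}\Lambda(-z)^{1/4}\Big(\sum\lambda_0(w\cdot a)^4\Big)^{3/8}.$$
Since $\sum\lambda_0|a|^2=D$, we get $|w|^8\le2\cdot24^{3/2}\sqrt D\,J\le240\sqrt D\,J$, which proves (5).

The left side of (6) is at least $\frac14\sum\lambda_z(w\cdot a)^2$. Hölder's inequality with exponents $3,3,3$ gives $|w|^6\le2\cdot24\sum\lambda_z(w\cdot a)^2$, which proves (6).

**From events to $\Psi$.** Suppose every event $A$ has an estimator $\hat\lambda_A$ with mean squared error at most $\varepsilon^2$ on $U$. Let $G$ be a standard Gaussian vector, $A_G=\{\omega:G\cdot a(\omega)\ge0\}$, and $\gamma=\mathbb E\max(G_1,0)$, so that $\gamma^{-2}<7$. By rotational symmetry,
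$$\Psi(u)=\gamma^{-1}\,\mathbb E_G[G\,\lambda_u(A_G)].$$
Define the estimator $\hat\Psi=\gamma^{-1}\mathbb E_G[G\,\hat\lambda_{A_G}]$. The coordinates of $G$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\mathbb E\,|\hat\Psi-\Psi(u)|^2\le7\varepsilon^2\qquad(u\in U).\tag{7}$$

### 4.3 The data leave the parameter undetermined

Let $u$ be uniform on $U$. For $0<\delta\le1$, call it a *success* if
$$|\hat\Psi-\Psi(u)|\le\tau:=\delta^7/(480\sqrt D).$$
Fix the outcomes $\omega_1,\dots,\omega_k$, and let $B\subseteq U$ be the set of successful parameters. By (5), two points of $B$ that produce the same data are at most $\delta$ apart.

**Slicing.** Choose a $k$-dimensional subspace $W$ containing all $a(\omega_i)$. The data depend on $u$ only through $\Lambda(u)$ and the projection $y$ of $u$ onto $W$. Consider a slice $V=y+W^\perp$ that meets $U$. Its dimension $m=D-k$ satisfies $m-1\ge D/4$.

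For each level $\ell$, the set $B\cap V\cap\{\Lambda=\ell\}$ lies in a ball of radius $\delta$ and on the boundary of a convex subset of $V$. By monotonicity of surface area for convex bodies, its area is at most $m\kappa_m\delta^{m-1}$.

Let $u_*$ minimize $\Lambda$ on $U\cap V$. Parametrize the higher levels that occur in $U\cap V$ as $\ell=\Lambda(u_*)+\varrho^6/192$, where $0<\varrho<3$. If $u\in U\cap V$ lies on this level, then (6) and the minimality of $u_*$ give $|u-u_*|\le\varrho$. By convexity, the gradient within $V$ then satisfies
$$|\nabla_V\Lambda(u)|\ge\frac{\ell-\Lambda(u_*)}{|u-u_*|}\ge\frac{\varrho^5}{192}.$$
The coarea formula, with $d\ell=\varrho^5d\varrho/32$, yields
$$\operatorname{vol}_m(B\cap V)\le\int_0^3m\kappa_m\delta^{m-1}\,\frac{192}{\varrho^5}\,\frac{\varrho^5}{32}\,d\varrho=18\,m\kappa_m\delta^{m-1}.$$
Integrate over $|y|\le1$, and use $\kappa_k\kappa_m\le2^{D/2}\kappa_D$ and (3). For an absolute constant $C_1\ge1$ we obtain
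$$\operatorname{vol}B/\operatorname{vol}U\le(C_1K)^D\delta^{D/4}.$$

**The information in the outcomes.** Take $\delta=(64C_1K)^{-4}$. If the outcomes were drawn from $q_0$ independently of $u$, with the revealed numbers still computed from $u$, success would have probability at most $64^{-D}$. By (4), the likelihood ratio of the true experiment to this one has second moment at most $16^k$. By Cauchy–Schwarz, the true success probability is at most $4^k8^{-D}\le1/2$.

Comparison with (7) gives $7\varepsilon^2\ge\tau^2/2\ge cK^{-56}/D$. This proves Proposition 3. ∎

### 4.4 Back to the sampler

**Few runs: $n\le d/2$.** Choose a linear map $P$ such that $P\varphi(\Omega)$ affinely spans $\mathbb R^{2n}$. Take $X=\Omega$ and $a=(P\varphi,1)$, so that $D=2n+1$ and $k=n$. Every $q_\theta$ belongs to the model, and the auxiliary data determine $n$ runs of the sampler.

The last coordinate of $\theta$ multiplies $\Lambda$ and $H$ by the same factor, so $K(1)=1+\log2$. An estimator $\hat\pi$ of $q_\theta(A)$ gives the estimator $\Lambda\hat\pi$ of $\lambda_\theta(A)$, with at most four times the mean squared error when $\Lambda\le2$. Proposition 3 with $t=1$ therefore yields $R_n\ge c/n$. This proves (b1), and also (c) for these $n$.

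**Many runs: $n>d/2$.** Choose an outcome $v$ whose feature vector is a vertex of the convex hull of $\varphi(\Omega)$. Let $X=\{\omega:\varphi(\omega)\ne\varphi(v)\}$ and $a=\varphi-\varphi(v)$, written in an orthonormal basis of their span. Then $D=d$, and $\nu$ exists because we chose a vertex. Scale $h$ so that $h(\Omega\setminus X)=1$. We then have
$$p_\theta=\frac{\lambda_\theta}{1+\Lambda}\ \text{ on }X,\qquad p_\theta=\frac h{1+\Lambda}\ \text{ off }X .$$

Put $t=d/(8n)<1/4$. If $\Lambda\le2t$, the expected number of runs in $X$ is at most $d/4$. Since $k+1\ge d/2$, with probability at least $1/2$ there are at most $k$ of them.

Conditionally on this event, the sampler's entire output can be simulated from the auxiliary data. Multiply $\hat\pi$ by $1+\Lambda$ and average over the simulation. For $A\subseteq X$, this estimates $\lambda_\theta(A)$ with at most $2(3/2)^2$ times the mean squared error of $\hat\pi$. Hence
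$$R_n\ge c\,K(t)^{-56}\,d/n^2,\qquad t=d/(8n).\tag{8}$$
It remains to bound $K(t)$.

**Markov chains.** Every path other than $v$ arises from $v$ by $j\ge1$ *detours*, each of which leaves $v$ and ends on first meeting it again. Identify a detour $\beta$ with the path having only that detour. Over the detours of a path, $a$ is additive and $\lambda$ is multiplicative.

Let $\Lambda\le2t$ and $H_1=\sum_\beta\lambda(\beta)a(\beta)a(\beta)^\top$. For a path with detours $\beta_1,\dots,\beta_j$ we have $aa^\top\preceq j\sum_ia(\beta_i)a(\beta_i)^\top$. Also $\sum_\beta\lambda(\beta)\le1$. Summing over all $j$-tuples of detours gives
$$H\preceq\sum_{j\ge1}\frac{j^2}{j!}\,H_1=2e\,H_1 .$$
Now halve the weight of each edge that starts on $v$ but does not belong to $v$. This halves each $\lambda(\beta)$, so the new parameter has $\Lambda'\le t$ and $H'\succeq H_1/2\succeq H/(4e)$. Thus $K(t)\le1+\log(4e)$, which proves (b2).

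**Integer features.** Since $\operatorname{tr}H\le L^2\Lambda$, we have $\Delta(t)\le tL^2/d$.

For a lower bound, choose faces $\{0\}=\Gamma_0\subset\dots\subset\Gamma_d$ of the cone generated by the vectors $a$, with $\dim\Gamma_j=j$. Put $X_j=\{\omega:a(\omega)\in\Gamma_j\setminus\Gamma_{j-1}\}$. Some linear functional vanishes on $\Gamma_{j-1}$ and is positive on the rest of the cone. Adding a multiple of it to $\theta$ gives $\lambda_\theta(X_j)$ any positive value without changing the earlier layers. Proceeding from $j=1$ to $d$, we arrange $\lambda_\theta(X_j)=t/d$ for all $j$.

One vector from each layer always forms a basis, and its Gram determinant is a positive integer. By Cauchy–Binet,
$$\det H(\theta)\ge\prod_j\lambda_\theta(X_j)=(t/d)^d .$$
So $\Delta(t)\ge t/d$ and $K(t)\le1+\log(2L^2)$, which proves (c).

**Large $n$.** For real features the same two arguments bound $\Delta(t)/t$ between positive constants that depend on the model. Let $\ell=\limsup_{t\to0}\Delta(t)/t$. Choose $t_i\to0$ and $\theta_i$ with $\Lambda(\theta_i)\le t_i$ such that $\lambda_{\theta_i}/t_i$ converges to some $\mu$ with $\det\sum\mu\,aa^\top=\ell^d$.

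The vectors in the support $X_*$ of $\mu$ span $\mathbb R^d$, and $\theta_i\cdot a/\log t_i\to1$ on $X_*$. Hence $\theta_i/\log t_i$ converges to some $\nu_*$ with $\nu_*\cdot a=1$ on $X_*$. Since $\lambda_{\theta_i}\le t_i$, also $\nu_*\cdot a\ge1$ on $X$.

For $t\le t_i$, adding $\nu_*\log(t/t_i)$ to $\theta_i$ multiplies the weights by $t/t_i$ on $X_*$ and by at most $t/t_i$ elsewhere. Therefore, for every $i$,
$$\liminf_{t\to0}\frac{\Delta(t)}t\ge\det\Big(\sum_{X_*}\frac{\lambda_{\theta_i}}{t_i}\,aa^\top\Big)^{1/d},$$
and the right side tends to $\ell$. So $\Delta(t)/t\to\ell$ and $K(t)\to1+\log2$. With (8), this proves (b3) and completes the proof of Theorem 1. ∎

## 5 Generalization to hidden states

If a simulator reports only part of its state, then $p(\omega)$ is a sum of products. Call a model *polynomial* if each $p_\theta(\omega)$ is a polynomial of degree at most $T$ in a parameter $\theta$ from a compact subset of $\mathbb R^d$. Examples are hidden Markov chains with $T$ steps and $d$ unknown transition probabilities, which may now vanish.

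*Does counting parameters still give the right answer?* It does not.

**Theorem 4.**

**(a)** *Every polynomial model satisfies*
$$R_n\le\min\Big\{\frac1{4n},\ \frac{Cd^2\log^2(2nT+1)}{n^2}\Big\}.$$

**(b)** *If $d\ge3\log_2(32n)$, there is a hidden Markov chain model with at most $d$ parameters and degree $T\le\log_2(32n)$ for which*
$$R_n\ge c\,\min\Big\{\frac1n,\ \frac{d^2}{n^2\log^2(2n)}\Big\}.$$

**(c)** *For each $T\ge4$ there are a chain with two hidden states, $T$ steps and $3T$ parameters, and an event, such that for all $n\le2^{T-1}$ every unbiased estimator has worst-case variance at least $1/(96n)$.*

**Upper bound.** The first term in (a) is the benchmark. For the second, choose $\hat\theta$ reproducing all $x_i$ and report $p_{\hat\theta}(A)$. The set $E_{\hat\theta}=\{p_{\hat\theta}\ne p\}$ contains no sample point. It has the same mass under both distributions, so the error is at most $p(E_{\hat\theta})$.

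By [17], $2n$ polynomials of degree at most $T$ in $d$ variables have at most $\Pi=\binom{2nT+d}{d}\le(2nT+1)^d$ zero patterns. So the sets $E_\theta$ have at most $\Pi$ traces on any $2n$ points. By the double-sampling bound [18], for $\varepsilon\ge8/n$ the sample misses some $E_\theta$ of mass above $\varepsilon$ with probability at most $2\Pi\,2^{-\varepsilon n/2}$. Integrating this tail proves (a).

**A chain with holes.** The chain first reports a uniform block number in $\{1,\dots,b\}$ and then emits $T$ bits. Its hidden state is *tracking* at first and may become *free*. A free chain stays free and emits fair bits. While tracking, the joint law of the next bit and state is unknown and depends on block and time. This makes $3bT$ parameters.

Fix a string $z_j\in\{0,1\}^T$ for each block $j$. With $i$ bits left, let a tracking chain deviate from $z_j$ and become free with probability $2^{i-1}/(2^i-1)$. Otherwise it follows $z_j$ and keeps tracking. The resulting law $p_z$ is uniform on all outcomes except the holes $(j,z_j)$.

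With $M=2^T$, every revealed number equals $1/(b(M-1))$ and says nothing about $z$. Let $A$ be the event that the first bit is $1$.

**Arbitrary estimators.** Take $b=\lfloor d/(3\log_2(32n))\rfloor$, and let $M$ be the least power of two with $M\ge\max(16\sqrt n,4n/b)$. Then $M\le32n$.

Consider two priors. Under each, the $z_j$ are independent and uniform apart from their first bits, which are all $0$ under one prior and all $1$ under the other. The corresponding values of $\pi$ differ by $1/(M-1)$.

Let $z,z'$ be independent draws from one of these priors, and let $J\sim\operatorname{Bin}(b,2/M)$ count their common holes. Then
$$bM\sum_\omega p_zp_{z'}=\frac{M(M-2+J/b)}{(M-1)^2}\le1+\frac{4J}{bM}.$$
So the $\chi^2$ divergence of the mixed sample law from the uniform law on $\Omega^n$ satisfies
$$1+\chi^2\le\mathbb E\,e^{4nJ/(bM)}\le\exp\Big(\frac{2b}M\big(e^{4n/(bM)}-1\big)\Big)\le e^{16n/M^2}\le e^{1/16}.$$
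The two mixtures are thus within total variation distance $0.26$ of each other. The two-point bound gives $R_n\ge c/M^2$, which proves (b).

**Unbiased estimators.** Take $b=1$, let the hole $z$ be uniform, and put $\sigma=2\cdot1_A-1$. Unbiasedness means
$$\mathbb E[\hat\pi-\tfrac12\mid z]=-\frac{\sigma(z)}{2(M-1)}.$$
Let $O$ be the set of observed outcomes and $\Sigma=\sum_{\omega\in O}\sigma(\omega)$. Given $z$, the mean of $\Sigma$ lies in $[-1,1]$, and its variance is at most $2n$ by the Efron–Stein inequality. So $\mathbb E\Sigma^2\le3n$.

Given the sample, $z$ is uniform on $\Omega\setminus O$, so $\sigma(z)$ has conditional mean $-\Sigma/(M-|O|)$. For $n\le M/2$ we conclude
$$\frac1{2(M-1)}=\mathbb E\,\frac{(\hat\pi-\frac12)\Sigma}{M-|O|}\le\frac2M\sqrt{3n\,\mathbb E(\hat\pi-\tfrac12)^2}.$$
Hence $\mathbb E(\hat\pi-\frac12)^2\ge1/(48n)$. Since $M\ge16$, we have $(\pi-\frac12)^2=1/(4(M-1)^2)\le1/(96n)$. Subtracting this term shows that the variance, averaged over $z$, is at least $1/(96n)$. This proves (c). ∎

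## 6 Application: testing for an outbreak

Consider the SI process of [1] on a known network of maximal degree $g$. Suppose the simulator uses constant introduction and transmission probabilities $1-q_1$ and $1-q_2$ in $(0,1)$, which are not disclosed to us.

A susceptible node with $j$ infected neighbors stays susceptible with probability $q_1q_2^j$. Every trajectory probability is therefore a product of the factors $q_1$, $q_2$ and $1-q_1q_2^j$ for $0\le j\le g$, with multiplicities that can be read off the trajectory. The process thus lies in a log-linear model with $d\le g+3$.

Let $A$ be the event that all sentinel tests are negative. By Theorem 1(a), $\hat\pi_{\rm hull}$ has standard error at most $\sqrt{g+4}/(2n)$, whatever the size of the network and the horizon. By Chebyshev's inequality,
$$\hat\pi_{\rm hull}+\frac{\sqrt{g+4}}{2n\sqrt\alpha}$$
is an upper confidence bound for $\pi$ with coverage at least $1-\alpha$. For $g=12$ and $\pi=0.01$, a standard error of $10^{-4}$ takes at most $20{,}000$ runs, against $990{,}000$ for the relative frequency.

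The saving is in runs of the simulator. The sums over $F_k$ can be evaluated with any parameter that reproduces the $x_i$, but they may still be expensive to compute.
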